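# Counting the Mappings to Learn: The Exact Sample Gain of Lagrangian Models on Analytic Data Tori

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Lagrangian model derives $N$ joint forces from one scalar function, which suggests that every sample counts $N$ times. We compute the true factor when the inputs fill a real-analytic torus of dimension $d<2N$ on which almost no state is repeated. The Euler-Lagrange equation then leaves exactly $r$ force components free, where $r$ is given by a rank formula in the inputs and their first derivatives. For equidistributed samples, Gaussian noise, and forces in a Sobolev ball of order $s\ge d$, we find the asymptotic minimax squared error on the torus, including its constant. The equation does not change the exponent, and it multiplies the sample size by exactly $N/r$. For a generic motion with $d$ frequencies, $r=\min\{N,2N-d+1\}$, so there is no gain up to $N+1$ frequencies. For a generic torus of inputs, $r=\min\{N,4N-2d+1\}$, so there is no gain up to dimension $(3N+1)/2$. Along an embedded motion with Diophantine frequencies, we show that the $d$ Manley-Rowe relations are the only constraints on a smooth force, even for mechanical Lagrangians with positive inertia.**

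***Index Terms*—Lagrangian Systems, System Identification, Minimax Lower Bounds, Transfer Learning.**

## I. Introduction

The generalized forces of a Lagrangian system with $N$ degrees of freedom are all derivatives of one function. Cheng and Huang [1] built this fact into a vector-valued reproducing kernel by applying the Euler-Lagrange operator to a scalar kernel, and related Gaussian process models have followed [2], [3]. They argue that coupling the joints lowers the number of mappings to be learned, so that $M$ samples act as $MN$ observations of the Lagrangian. They expect faster convergence, and note that the outcome depends on the input distribution. Their convergence theorem does not quantify either effect.

The input distribution matters because robot data come from trajectories. A periodic excitation [4] traces a curve, and an excitation with $d$ independent frequencies fills a $d$-dimensional torus. On such a set, the derivatives of the Lagrangian across the data behave as additional unknown functions. We ask how much of the promised factor $N$ survives, for any learning method.

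We answer this for every real-analytic torus of inputs of dimension $d<2N$ that is not at rest and on which almost no state is repeated. There are three results.

1. An explicit integer $r$ counts the force components that remain free (Theorem 1).
2. For regression over a Sobolev ball of forces on the torus, knowing that the force is Lagrangian is asymptotically worth a factor of exactly $N/r$ in sample size (Theorem 2). The lower bound holds for all estimators. The upper bound is attained by $N$ scalar regressions followed by one projection.
3. Along an embedded motion with Diophantine frequencies, every smooth force with zero mean power at each frequency comes from a mechanical Lagrangian with positive inertia (Theorem 3).

For example, a six-joint arm under generic excitation gains nothing asymptotically with seven or fewer independent frequencies. It needs ten to gain a factor of two.

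Earlier rates for structured models concern other settings. Offen [5] bounds the error of learned Lagrangian dynamics as the data fill an open set of states, and Hu, Ortega, and Yin [6] give rates for learning Hamiltonians. Doumèche [7] and Gogolashvili [8] obtain minimax rates for a scalar function that approximately satisfies a differential equation on a full-dimensional domain. The closest statistical question is that of Tahmasebi and Jegelka [9], who express the benefit of a group invariance as a gain in samples and dimension. The closest geometric work is that of Barbero-Liñán, Farré Puiggalí, and Martín de Diego [10], who ask when a second-order system along a submanifold is variational. To our knowledge, neither the count $r$ nor the resulting minimax constant has been obtained before.

Several of our tools are classical. Measuring a differential system by its free functions goes back to Cartan and Einstein (see [11]). Proposition 2 is a dimension count of the kind used by Ore and by Gromov [12, Sec. 2.3.8]. The filter and prior variances in Theorem 2 are Pinsker's [13], [14]. The necessity of the relations in Theorem 3 is the Manley-Rowe principle [15].

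Section II derives the count, and Section III turns it into an exact risk. Section IV gives the mechanical construction. Sections V and VI discuss the scope and conclude. Longer proofs are in the appendices.

## II. Lagrangian Forces on a Data Torus

### A. Data Tori and Differential Operators

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, with $1\le d<2N$, carry the uniform probability measure. An input is a triple $x=(q,v,a)\in\mathbb R^{3N}$ of position, velocity, and acceleration. We write $z=(q,v)$ for the state and $X=(v,a)$ for its rate of change. A vector $g\in\mathbb R^{2N}$ is split as $(g_q,g_v)$. For a vector field $Y$ on $\mathbb T$, $Yf$ is the derivative of $f$ along $Y$. Finally, $t_+=\max\{t,0\}$.

**Definition 1**

*A* data torus *is a real-analytic map $x:\mathbb T\to\mathbb R^{3N}$ with $X\not\equiv0$ such that, for almost every $\varphi$, the differential $dz(\varphi)$ is injective and $z(\varphi')\ne z(\varphi)$ for all $\varphi'\neq\varphi$. It is a* motion *with frequencies $\omega\in\mathbb R^d$ if $v=Dq$ and $a=Dv$, where $D=\sum_j\omega_j\partial_j$.*

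A motion contains the inputs of the trajectory $t\mapsto q(t\omega)$, which is dense in it when the frequencies are rationally independent.

The force of a Lagrangian $L(q,v)$ on the data is

$$\tau_L=(L_{vv}a+L_{vq}v-L_q)\circ x=\eta_v-g_q,\qquad g=\nabla L\circ z,\quad \eta=(\nabla^2L\circ z)X. \tag{1}$$

We study the linear space

$$\mathcal F=\{\tau_L: L\in C^\infty(\mathbb R^{2N})\}.$$

Let $\mathbb F$ be the field of quotients of real-analytic functions on $\mathbb T$. We choose all bases, projections, and right inverses over $\mathbb F$. A nonzero analytic function vanishes on a closed null set. Hence finitely many such choices are smooth, and have their generic ranks, on an open set $U$ of full measure. The points with the property in Definition 1 form an open set, by compactness, and we take $U$ inside it. We may shrink $U$ by a closed null set finitely many times.

An *operator* is a matrix of linear differential operators with coefficients in $\mathbb F$. The *symbol* of a row or column is its highest-order part with $\partial_j$ replaced by $\xi_j$. Rows or columns are *independent* if their symbols are linearly independent over $\mathbb F(\xi)$.

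The first proposition says that the chain rule is the only restriction on the quantities in (1).

**Proposition 1**

*Let $\ell$ and $g$ be smooth and compactly supported in $U$, with $g\cdot\partial_jz=\partial_j\ell$ for all $j$. Then some smooth $L$ has $L\circ z=\ell$ and $\nabla L\circ z=g$, and vanishes near $z(\mathbb T\setminus U)$. If $X\notin\operatorname{im}dz$ on $U$, then $(\nabla^2L\circ z)X$ can also be prescribed to be any $\eta\in C_c^\infty(U;\mathbb R^{2N})$ with $\eta\cdot\partial_jz=X\cdot\partial_jg$ for all $j$.*

**Proposition 2**

*For every $N\times r$ operator $P'$ with $r<N$, there is an $(N-r)\times N$ operator $Q$ with independent rows such that $QP'=0$.*

Both are proved in Appendix A.

### B. The Effective Number of Mappings

We call a data torus *tangent* if $X\in\operatorname{im}dz$ over $\mathbb F$, and *transverse* otherwise. Motions are tangent. Define

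$$E_1=\{u\in\mathbb R^N:(0,u)\in\operatorname{im}dz\},\qquad m_1=\dim E_1=d-\operatorname{rank}dq. \tag{2}$$

For $u\in E_1$, let $Y_u$ be the tangent vector with $Y_uz=(0,u)$. For transverse data, define also

$$E_2=\{u\in E_1:(2u,\,Y_ua)\in\operatorname{im}dz+\mathbb RX\},\qquad m_2=\dim E_2. \tag{3}$$

The dimensions are constant on $U$.

**Definition 2**

*The* effective number of mappings *is*

$$r=\begin{cases}N-(m_1-1)_+&\text{for tangent data},\\ N-(m_2-2)_+&\text{for transverse data}.\end{cases} \tag{4}$$

**Theorem 1**

*For every data torus there are an $N\times r$ operator $P$ with independent columns and an $(N-r)\times N$ operator $Q$ with independent rows such that*

$$P\,C_c^\infty(U;\mathbb R^r)\subseteq\mathcal F\subseteq\{\tau:Q\tau=0\text{ on }U\}. \tag{5}$$

*Proof:* If $r=N$, then $Q$ is empty. If $r<N$, Proposition 2 supplies $Q$ once we write every $\tau_L$ on $U$ as a fixed operator applied to $r$ smooth functions.

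*Tangent data.* Write $X=Dz$, where $D$ is a nonzero vector field over $\mathbb F$. With $p=g_v$, equation (1) becomes $\tau_L=Dp-g_q$.

Let $u_i$ and $u^i$ be dual bases of $E_1$, and let $n_\alpha$ be a basis of $E_1^\perp$. Given $\ell,\lambda_\alpha\in C_c^\infty(U)$, set

$$p=\sum_i(Y_{u_i}\ell)\,u^i+\sum_\alpha\lambda_\alpha n_\alpha. \tag{6}$$

The one-form $d\ell-p\cdot dv$ vanishes on $\ker dq$, which is spanned by the $Y_{u_i}$. It therefore equals $g_q\cdot dq$ for a unique $g_q\in\operatorname{im}dq$, and $g_q$ is $\mathbb F$-linear in $(d\ell,\lambda)$. By Proposition 1,

$$P(\ell,\lambda):=Dp-g_q\in\mathcal F.$$

The column of $\lambda_\alpha$ has order one and symbol $(D\cdot\xi)n_\alpha$. If $m_1\ge1$, the column of $\ell$ has order two and symbol $(D\cdot\xi)\sum_i(Y_{u_i}\cdot\xi)u^i$, which is nonzero and lies in $E_1$. If $m_1=0$, we set $\ell=0$ and omit its column. In both cases we obtain $r$ independent columns.

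Now let $m_1\ge2$, let $L$ be arbitrary, and put $\ell=L\circ z$. Since $Dq=v$ and $d\ell=g_q\cdot dq+p\cdot dv$, we have the standard identity

$$\tau_L\cdot dq=\operatorname{Lie}_D(p\cdot dq)-d\ell. \tag{7}$$

For a section $u$ of $E_1$ we have $Y_uq=0$, so $u=Y_uDq=[Y_u,D]q$. Hence

$$E_1\subseteq\operatorname{im}dq. \tag{8}$$

The form $p\cdot dq$ depends only on the $d-m_1$ components of $p$ in $\operatorname{im}dq$. By (8), $m_1$ of these are fixed by $p\cdot u=Y_u\ell$. Thus (7) expresses the part of $\tau_L$ in $\operatorname{im}dq$ through $\ell$ and $d-2m_1$ other functions. The orthogonal part has $N-d+m_1$ components. The total is $N-m_1+1=r$.

*Transverse data.* Put $w=g\cdot X$. The relations of Proposition 1, which every $L$ satisfies, become

$$g\cdot\partial_jz=\partial_j\ell,\qquad g\cdot X=w,\qquad \eta\cdot\partial_jz+g\cdot\partial_jX=\partial_jw. \tag{9}$$

For given $(\ell,w)$, this is an algebraic linear system for $(g,\eta)$. It is solvable because $\partial_1z,\dots,\partial_dz,X$ are linearly independent. For $u\in E_1$ we have $Y_uX=(u,Y_ua)$, so every solution satisfies

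$$u\cdot(\eta_v-g_q)=Y_uw-g\cdot(2u,Y_ua). \tag{10}$$

Let $\mathcal A$ be the space of values of $\eta_v-g_q$ on solutions of the homogeneous system. Taking $g=0$ shows that $\mathcal A^\perp\subseteq E_1$. In a homogeneous solution, $g$ can be any vector orthogonal to $\operatorname{im}dz+\mathbb RX$. Hence (10) gives $\mathcal A^\perp=E_2$.

For $u\in E_2$, write

$$(2u,Y_ua)=Z_uz+\kappa_uX \tag{11}$$

with a tangent vector $Z_u$ and a scalar $\kappa_u$. Then (10) shows that $\tau=\tau_L$ satisfies

$$u\cdot\tau=Y_uw-\kappa_uw-Z_u\ell\qquad(u\in E_2). \tag{12}$$

Conversely, suppose that smooth $\ell,w,\tau$ with compact support in $U$ satisfy (12). Take a compactly supported solution of (9). Then $\tau-(\eta_v-g_q)$ lies in $E_2^\perp=\mathcal A$, so adding a homogeneous solution makes it vanish. Proposition 1 gives $\tau\in\mathcal F$.

The forces are therefore parameterized by $\ell$, $w$, and their $N-m_2$ components in $E_2^\perp$. For $m_2\ge2$ these are $r$ functions, which yields $Q$.

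It remains to check the independence of the columns. Those belonging to $E_2^\perp$ have order zero and span $E_2^\perp$. If $m_2=0$, they suffice. If $m_2=1$, we add the column of $w$, whose symbol is nonzero and lies in $E_2$.

If $m_2\ge2$, we add the columns of both $w$ and $\ell$. Take linearly independent $u_1,u_2\in E_2$. It suffices to show that

$$(Y_{u_1}\cdot\xi)(Z_{u_2}\cdot\xi)-(Y_{u_2}\cdot\xi)(Z_{u_1}\cdot\xi)\not\equiv0.$$

Suppose that this polynomial vanishes. The linear forms $Y_{u_i}\cdot\xi$ are not proportional, so unique factorization gives $Z_{u_i}=bY_{u_i}$ for some $b\in\mathbb F$. Then $Z_{u_i}q=0$, and the first half of (11) reads $2u_i=\kappa_{u_i}v$ for $i=1,2$. This contradicts the choice of $u_1,u_2$. □

### C. Interpretation of the Count

Theorem 1 says that $r$ functions on the torus can be chosen freely, while $N-r$ differential equations tie the forces together.

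For a motion, $m_1$ is the dimension of the family of velocities with which a typical pose is visited. The first dimension of this family yields no equation, and each further dimension yields one. At the excluded endpoint $d=2N$, formula (4) would give $r=1$, the count in [1].

For transverse data with $m_2=0$, the proof shows that $\mathcal F\supseteq C_c^\infty(U;\mathbb R^N)$. Lagrangian forces then approximate every square-integrable force on the data, including friction.

### D. Generic and Extremal Data

Let $\iota(\varphi)=(\cos\varphi_j,\sin\varphi_j)_{j\le d}\in\mathbb R^{2d}$. By *generic* we mean for Lebesgue-almost every matrix $C$ below.

**Corollary 1**

*1. Fix an analytic $q_0$ and nonzero frequencies $\omega_j$. For generic $C$, the map $q=q_0+C\iota$ defines a motion with*
$$r=\min\{N,\;2N-d+1\}.$$

*2. Fix an analytic $x_0$. For generic $C$, the map $x=x_0+C\iota$ is a transverse data torus with $m_2=(2d-3N+1)_+$ and*
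$$r=\min\{N,\;4N-2d+1\}.$$

*3. Every motion has $r\ge N-(\lfloor d/2\rfloor-1)_+$. For odd $d$, some motion attains this bound.*

The proof is in Appendix A.

## III. Application to Identifying Inverse Dynamics

### A. A Regression Framework

The data torus is known, and we observe

$$y_i=\tau(\varphi_i)+\sigma\zeta_i,\qquad i=1,\dots,M, \tag{13}$$

where $\sigma>0$ and the $\zeta_i$ are independent standard Gaussian vectors in $\mathbb R^N$. Let $\|\cdot\|$ be the norm of $L^2(\mathbb T;\mathbb R^N)$, and let $\|f\|_M^2=M^{-1}\sum_i|f(\varphi_i)|^2$.

A sequence of designs is *regular* if $\|f\|_M=(1+o(1))\|f\|$ uniformly over trigonometric polynomials with frequencies $|k|\le J:=M^{3/(4d)}$. This is the equidistribution that we require. Appendix B verifies it almost surely for independent uniform points. It also verifies it for a single trajectory sampled with period $T_s$, that is, $\varphi_i=iT_s\omega$, for almost every $\omega$.

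To isolate the effect of the Euler-Lagrange equation, we give the structured and unstructured learners the same smoothness information:

$$\tau\in W=\{f:\|f\|_s\le R\},\qquad \|f\|_s^2=\sum_{k\in\mathbb Z^d}(1+|k|^2)^s|\hat f_k|^2 .$$

For a class $\mathcal C$ of forces, define

$$\mathcal R_M(\mathcal C)=\inf_{\hat\tau}\sup_{\tau\in\mathcal C}\mathbb E\|\hat\tau-\tau\|^2,$$

where the infimum is over all estimators and the expectation is over the noise.

### B. Exact Convergence

Put

$$I_0=\int_{|\xi|<1}(1-|\xi|^s)\,d\xi,\qquad I_1=\int_{|\xi|<1}|\xi|^s(1-|\xi|^s)\,d\xi,\qquad c_*=I_0\Big(\frac{R^2}{I_1}\Big)^{\frac d{2s+d}}.$$

**Theorem 2**

*Fix a data torus, $s\ge d$, $R>0$, and a regular sequence of designs. As $M\to\infty$,*

$$\mathcal R_M(W\cap\mathcal F)=(1+o(1))\,c_*\Big(\frac{r\sigma^2}{M}\Big)^{\frac{2s}{2s+d}}, \tag{14}$$

*whereas*

$$\mathcal R_M(W)=(1+o(1))\,c_*\Big(\frac{N\sigma^2}{M}\Big)^{\frac{2s}{2s+d}}. \tag{15}$$

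*For tangent data, (14) remains true if $\mathcal F$ is restricted to Lagrangians with $\|L\|_{C^2}\le\epsilon_0$, for any fixed $\epsilon_0>0$.*

The proof is in Appendix B.

Formula (15) is Pinsker's, and it is attained by treating each joint separately. Formula (14) shows that the best Lagrangian method with $M$ samples matches this baseline with $MN/r$ samples. Table I lists the factor for $N=6$.

**Table I. The sample gain $N/r$ for six joints**

| Dimension $d$ | 1–7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|
| Generic motion | 1 | 6/5 | 3/2 | 2 | 3 |
| Generic data torus | 1 | 1 | 1 | 6/5 | 2 |

The last assertion of the theorem bears on the proposal in [1] to enforce positive inertia. Suppose that a nominal Lagrangian with uniformly positive inertia is known, and that $\tau$ is the residual force. Every sufficiently $C^2$-small correction keeps the inertia positive. On tangent data, that constraint therefore cannot improve (14).

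## IV. An Example: All Constraints Along an Embedded Motion

When $r=N$, Theorem 1 still allows constraints of a global kind. For embedded motions with Diophantine frequencies we can list them all. Recall that $\omega$ is *Diophantine* if $|k\cdot\omega|\ge c|k|^{-\nu}$ for some $c,\nu>0$ and all nonzero $k\in\mathbb Z^d$. Almost every $\omega$ is Diophantine.

**Theorem 3**

*Consider a motion with Diophantine frequencies for which $q:\mathbb T\to\mathbb R^N$ is an embedding. For smooth $\tau:\mathbb T\to\mathbb R^N$, the following are equivalent.*

*1. $\tau\in\mathcal F$.*

*2. $\int_{\mathbb T}\tau\cdot\partial_jq=0$ for $j=1,\dots,d$.*

*3. $\tau=\tau_L$ for some $L=\frac12v^TH(q)v-V(q)$, with $H$ and $V$ smooth and $H$ positive definite everywhere.*

*Proof:* Since $D$ has constant coefficients, (7) reads

$$\tau_L\cdot\partial_jq=D(p\cdot\partial_jq)-\partial_j\ell. \tag{16}$$

Integration shows that 1 implies 2, and 3 trivially implies 1.

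Assume 2. Dividing Fourier coefficients by $\mathrm i k\cdot\omega$ gives smooth solutions of $D\alpha_j=\tau\cdot\partial_jq$. After adding a large multiple of $\omega$ to $\alpha$, we have $\alpha\cdot\omega>0$ everywhere. Choose a smooth $p$ with $p\cdot\partial_jq=\alpha_j$. Then $p\cdot v=\alpha\cdot\omega>0$, so

$$H_0=\frac{pp^T}{p\cdot v}+I-\frac{vv^T}{|v|^2}$$

is positive definite and satisfies $H_0v=p$. Extend $H_0$ from $q(\mathbb T)$ to a tubular neighborhood, and join it to $I$ by a convex combination. This gives a positive definite $H$ on $\mathbb R^N$.

Let $\tau_0$ be the force of $\frac12v^THv$, and let $\ell_0=\frac12p\cdot v$. By (16), $(\tau-\tau_0)\cdot\partial_jq=\partial_j\ell_0$. The normal derivatives of a function along an embedded submanifold can be prescribed freely. Hence some smooth $V$ satisfies $V\circ q=\ell_0$ and $\nabla V\circ q=\tau-\tau_0$. The Lagrangian $\frac12v^THv-V$ has force $\tau$. □

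For these motions $r=N$. Restricting the model to kinetic minus potential energy leaves $\mathcal F$ unchanged, so it also gives no gain in Theorem 2.

The theorem further limits semi-parametric models $\tau_L+\Phi b$, where $\Phi$ is a smooth friction basis. Changing $b$ to $b'$ can be offset exactly by a change of Lagrangian if and only if

$$\int_{\mathbb T}\big(\Phi(b-b')\big)\cdot\partial_jq=0,\qquad j=1,\dots,d.$$

Thus, with an unrestricted smooth Lagrangian, at most $d$ linear combinations of the $3N$ friction coefficients in [1] are identifiable, even without noise. For an embedded periodic motion, at most one is. In contrast, the separation result for conservative and dissipative forces in [16] assumes that the inverse dynamics is known at all inputs.

## V. Discussions

The estimator attaining (14) smooths each joint separately and then projects onto the closure of $\mathcal F$. The Lagrangian kernel of [1] can perform this projection. The Gaussian RKHS contains every polynomial multiple of a fixed Gaussian, so it is $C^2$-dense on compact sets, and its forces are dense in $\mathcal F$. Ridge regression in $L^2(\mathbb T)$ with the associated vector-valued kernel therefore tends to the projection as the penalty vanishes. We do not claim that the one-step estimator of [1] attains the constant.

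The results have definite limits. Theorem 2 is asymptotic, measures error on the data torus, and places the smoothness assumption on the force. It does not address extrapolation or finite-dimensional rigid-body models. A kernel may also help because its particular prior suits a particular robot, which is a separate effect from the equation itself. Finally, the simulations of [1] use full-dimensional inputs and lie outside our assumptions.

For experiment design, (4) identifies what produces transfer along a motion: the same poses must be revisited with a family of velocities of dimension at least two. Adding harmonics of a common period does not achieve this, since the data remain a curve.

## VI. Conclusion

On a data torus of dimension below $2N$, the Euler-Lagrange equation reduces $N$ unknown mappings to the number $r$ in (4). In the Sobolev regression problem of Section III, it is worth a factor of exactly $N/r$ in sample size. For generic motions, this factor is one up to $N+1$ frequencies and $N/(2N-d+1)$ for $N+1<d<2N$.

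## Appendix A

*Proof of Proposition 1:* Complete $\partial_1z,\dots,\partial_dz$ to a basis with vectors $\nu_1,\dots,\nu_{2N-d}$ over $\mathbb F$. In the transverse case, take $\nu_1=X$. Let $U'$ be an open set, relatively compact in $U$, that contains the union $S_0$ of the supports. The map

$$\Psi(\varphi,t)=z(\varphi)+\sum_\alpha t_\alpha\nu_\alpha(\varphi)$$

is a local diffeomorphism along the compact set $\overline{U'}\times\{0\}$ and is injective there. It is therefore a diffeomorphism on a neighborhood of that set.

Let $\vartheta$ be a smooth cutoff supported in the unit ball and equal to one near zero. For small $t_0>0$, define

$$L(\Psi(\varphi,t))=\vartheta(t/t_0)\Big(\ell+\sum_\alpha t_\alpha\,g\cdot\nu_\alpha+\tfrac12t^Tht\Big), \tag{A.1}$$

and extend $L$ by zero. If $\eta$ is prescribed, take $h_{1\alpha}=h_{\alpha1}=\eta\cdot\nu_\alpha$ and all other entries zero. Otherwise take $h=0$.

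The compact sets $z(S_0)$ and $z(\mathbb T\setminus U')$ are disjoint, so $L$ vanishes near the latter when $t_0$ is small. On $U'$, the vectors $\nabla L\circ z$ and $g$ have the same products with every $\partial_jz$ and $\nu_\alpha$, so they agree. The same holds for $(\nabla^2L\circ z)X$ and $\eta$. For the $\partial_jz$ this follows from the chain rule, and for the $\nu_\alpha$ it follows because $\Psi$ is affine in $t$. □

*Proof of Proposition 2:* Let $k_0$ be the order of $P'$. Let $\mathcal C_k$ be the space of rows of order at most $k$ that annihilate $P'$. Composition with $P'$ is linear for left multiplication by $\mathbb F$, so

$$\dim_{\mathbb F}\mathcal C_k\ge N\binom{k+d}{d}-r\binom{k+k_0+d}{d}.$$

Let $t$ be the dimension of the $\mathbb F(\xi)$-span of the symbols of all annihilating rows. Projection onto some $t$ coordinates is injective on this span. The symbol map therefore embeds $\mathcal C_k/\mathcal C_{k-1}$ into $t$ copies of the homogeneous polynomials of degree $k$. Summing over degrees gives $\dim\mathcal C_k\le t\binom{k+d}{d}$. Letting $k\to\infty$ yields $t\ge N-r$. □

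*Proof of Corollary 1:* We first check Definition 1. Fix $\varphi$. For $\varphi'\ne\varphi$, put $b=\iota(\varphi)-\iota(\varphi')\neq0$. The affine map $C\mapsto z(\varphi)-z(\varphi')$ is onto $\mathbb R^{2N}$. This is immediate in part 2. In part 1, write $D\iota=\Omega\iota$ with $\Omega$ skew and invertible. The linear part is then $(Cb,C\Omega b)$, and $b,\Omega b$ are nonzero and orthogonal.

The pairs $(\varphi',C)$ with $\varphi'\ne\varphi$ and $z(\varphi')=z(\varphi)$ thus form a manifold of codimension $2N>d$. Its projection to the space of matrices is null. The same argument applies to the equation $Yz(\varphi)=0$ for a unit tangent vector $Y$, with $b=Y\iota$. Fubini's theorem gives the condition of Definition 1 for generic $C$. Also, $X\not\equiv0$ generically.

In part 1, $\operatorname{rank}dq=\min\{N,d\}$ generically. Hence $m_1=(d-N)_+$, and (4) gives the result.

In part 2, the vectors $\iota,\partial_1\iota,\dots,\partial_d\iota$ are nonzero and orthogonal, so $C\mapsto(x(\varphi),dx(\varphi))$ is onto. For almost every value of this pair, $X\notin\operatorname{im}dz$ and $m_1=(d-N)_+$. If $d\le N$, then $m_2=0$.

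If $d>N$, then $dq$ is onto, so $\{0\}\times\mathbb R^N$ maps onto $\mathbb R^{2N}/(\operatorname{im}dz+\mathbb RX)$. This quotient has dimension $2N-d-1$. As $da$ varies with $dz$ and $X$ fixed, $u\mapsto(2u,Y_ua)$ induces every linear map from $E_1$ to the quotient. It therefore has maximal rank for almost every $da$, and $m_2=(2d-3N+1)_+$. Fubini's theorem and (4) complete this part.

In part 3, (8) gives $m_1\le d-m_1$. For $d=2N'-1$, move $N'$ joints as in part 1 and hold the others fixed. Then $m_1=N'-1=\lfloor d/2\rfloor$. □

## Appendix B

We first verify the examples of regular designs and then prove Theorem 2.

*Regular designs.* There are $n_J=O(M^{3/4})$ frequencies with $|k|\le J$. For independent uniform points, the empirical Gram matrix of the exponentials is an average of independent positive semidefinite matrices with mean $I$ and norm $n_J$. By the matrix Chernoff inequality [17], it deviates from $I$ by more than $u\in(0,1)$ with probability at most $2n_J\exp(-u^2M/(3n_J))$. This is summable in $M$.

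For almost every $\omega$, the Borel-Cantelli lemma gives $\operatorname{dist}(T_sk\cdot\omega,2\pi\mathbb Z)\ge c|k|^{-7d/6}$ for $k\neq0$. The numbers $T_sk\cdot\omega$ with $|k|\le J$ are then $c'M^{-7/8}$-separated modulo $2\pi$. By the geometric sum formula, the off-diagonal entries in each row of the Gram matrix have absolute sum $O(M^{-1/8}\log M)$. This proves regularity.

*Notation.* Put $\varepsilon^2=\sigma^2/M$ and define $K$ by

$$r\varepsilon^2K^{2s+d}I_1=R^2. \tag{B.1}$$

The right side of (14) is $(1+o(1))\,r\varepsilon^2K^dI_0$. Since $s\ge d$,

$$K=o(J),\qquad J^{d/2-s}\le M^{-3s/(8d)}=o(K^{-s}). \tag{B.2}$$

We complexify real spaces when using Fourier coordinates, and write $\theta_k=k/|k|$. The vectors $e_j$ are coordinate vectors.

### 1) Oscillating Test Functions

**Lemma B**

*Let $T$ be an $N\times t$ operator with independent columns of orders $o_1,\dots,o_t$, and let $\delta>0$. There are a scalar $\chi$ and an $N\times t$ matrix $G$, both smooth real functions on $\mathbb T\times S^{d-1}$ and even in the second variable, such that*

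$$0\le\chi\le1,\qquad G^TG=\chi^2I,\qquad \operatorname{mean}(1-\chi^2)\le\delta.$$

*For each smooth $b:\mathbb T\times S^{d-1}\to\mathbb R^t$ that is even in the second variable, there are functions $f_k=\overline{f_{-k}}$, $k\ne0$, supported in one compact subset of $U$, with*

$$Tf_k=\big((Gb)(\varphi,\theta_k)+O(|k|^{-1})\big)e^{\mathrm ik\cdot\varphi}. \tag{B.3}$$

*The remainder bound holds in every $C^j$ norm. The $l$th component of $f_k$ is $|k|^{-o_l}e^{\mathrm ik\cdot\varphi}$ times a function bounded in every $C^j$ norm, uniformly in $k$.*

*Proof:* Let $T_0(\varphi,\theta)$ be the matrix of column symbols. One of its maximal minors is a nonzero homogeneous polynomial over $\mathbb F$. Thus $T_0$ has rank $t$ on an open subset of full measure in the product of $U$ with an open hemisphere. Choose $\chi$ compactly supported in that subset and equal to one on all but a fraction $\delta$ of it. For directions in the hemisphere, set

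$$G=\chi T_0(T_0^TT_0)^{-1/2},\qquad f_k=\operatorname{diag}\big((\mathrm i|k|)^{-o_l}\big)\,\big[\chi(T_0^TT_0)^{-1/2}b\big](\varphi,\theta_k)\,e^{\mathrm ik\cdot\varphi}.$$

Leibniz's rule gives (B.3). Extend $\chi$ and $G$ evenly and $f_k$ by conjugation, with the value zero on the equator. □

### 2) Upper Bound

Let $\tilde\tau$ be the least-squares fit to (13) by trigonometric polynomials with $|k|\le J$. Let $\Lambda$ be the Fourier multiplier with coefficients $\Lambda_k=(1-|k/K|^s)_+$. Let $\Pi$ be the orthogonal projection of $L^2$ onto $\overline{\mathcal F}$. The estimator is

$$\hat\tau=\Pi\Lambda\tilde\tau.$$

For $\tau\in W$, the Fourier tail beyond $J$ has supremum norm $O(J^{d/2-s})$. By regularity and (B.2), its least-squares fit has norm $o(K^{-s})$. The noise in $\tilde\tau$ has covariance at most $(1+o(1))\varepsilon^2I$. Also, $\|(I-\Lambda)\tau\|\le RK^{-s}$. For $\tau\in W\cap\mathcal F$ we have $\Pi\tau=\tau$, and hence

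$$\mathbb E\|\hat\tau-\tau\|^2\le(1+o(1))\big(R^2K^{-2s}+\varepsilon^2\|\Pi\Lambda\|_{\rm HS}^2\big) \tag{B.4}$$

uniformly in $\tau$. Here $\|\cdot\|_{\rm HS}$ is the Hilbert-Schmidt norm. We claim that

$$\|\Pi\Lambda\|_{\rm HS}^2=\sum_k\Lambda_k^2\sum_{j=1}^N\|\Pi(e_je^{\mathrm ik\cdot\varphi})\|^2\le(r+o(1))K^d(I_0-I_1). \tag{B.5}$$

For $r=N$, this follows from $\int_{|\xi|<1}(1-|\xi|^s)^2d\xi=I_0-I_1$.

For $r<N$, apply Lemma B to the formal adjoint $T=Q^*$, with $b=G^Te_j$. By (5), $Q^*f_k$ is orthogonal to $\mathcal F$. Subtracting it from $e_je^{\mathrm ik\cdot\varphi}$ gives

$$\|\Pi(e_je^{\mathrm ik\cdot\varphi})\|\le\|(I-GG^T)(\cdot,\theta_k)e_j\|+O(|k|^{-1}).$$

The matrix $I-GG^T$ has $r$ eigenvalues equal to $1$ and $N-r$ equal to $1-\chi^2$. The inner sum in (B.5) is therefore at most

$$r+N\int_{\mathbb T}\big(1-\chi^2(\varphi,\theta_k)\big)\,d\varphi+O(|k|^{-1}).$$

Since $\Lambda_k$ is radial, Riemann summation gives (B.5) with $r+N\delta$ in place of $r$. The left side does not depend on $\delta$, so (B.5) follows.

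Substituting (B.1) and (B.5) into (B.4) gives the bound $(1+o(1))\,r\varepsilon^2K^dI_0$.

### 3) Lower Bound

Fix $\beta\in(0,1/2)$ and $\delta>0$. Implied constants may depend on both. Apply Lemma B to $T=P$ with $b=e_1,\dots,e_r$, and denote the resulting functions by $f_{kj}$. Put

$$\psi_{kj}=Pf_{kj},\qquad \mathcal K=\{k\in\mathbb Z^d:\beta K\le|k|\le(1-\beta)K\}.$$

The coefficient arrays $c=(c_{kj})_{k\in\mathcal K,\,j\le r}$ with $c_{-k,j}=\overline{c_{kj}}$ form a real Euclidean space of dimension $n=r|\mathcal K|$. By (5),

$$Sc:=\sum_{k,j}c_{kj}\psi_{kj}\in\mathcal F.$$

*The functions are nearly orthonormal.* Let $\Sigma=S^*S$. Write $(\psi_{k1},\dots,\psi_{kr})=A_ke^{\mathrm ik\cdot\varphi}$. The $(k,k+l)$ block of $\Sigma$ is

$$\int_{\mathbb T}A_k^*A_{k+l}\,e^{\mathrm il\cdot\varphi}\,d\varphi.$$

The amplitudes $A_k$ are uniformly smooth. These blocks therefore decay faster than any power of $|l|$, uniformly in $k$, and $\|\Sigma\|=O(1)$.

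For fixed $l$, we have $A_k^*A_{k+l}=\chi^2(\cdot,\theta_k)I+o(1)$ uniformly on $\mathcal K$. By the uniform decay and Parseval's identity, the $k$th block row of $\Sigma-I$ has squared Hilbert-Schmidt norm at most $r\int(1-\chi^2(\varphi,\theta_k))^2d\varphi+o(1)$. Summing over $k$ gives

$$\|\Sigma-I\|_{\rm HS}^2\le(\delta+o(1))\,n. \tag{B.6}$$

Uniform smoothness also shows that the part of $Sc$ with frequencies above $2K$ has $H^s$ norm, and hence supremum norm, $O(K^{-j})|c|$ for every $j$. Let $\Sigma_M$ be the Gram matrix of the $\psi_{kj}$ for $\|\cdot\|_M$. Since $2K\le J$ for large $M$, we obtain

$$\|\Sigma_M-\Sigma\|=o(1),\qquad \|Sc\|_s=O(K^s)|c|,\qquad \|\psi_{kj}\|_s^2\le(1+o(1))|k|^{2s}. \tag{B.7}$$

The first estimate uses regularity. The last uses $\|A_ke_j\|\le1+o(1)$ and the rapid decay of the Fourier coefficients of $A_k$.

*A prior concentrated on the class.* Let $c$ be centered Gaussian with diagonal covariance $\Gamma$, whose entry at $(k,j)$ is

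$$(1-\beta)\,\varepsilon^2\big((K/|k|)^s-1\big).$$

By (B.1) and (B.7),

$$\mathbb E\|Sc\|_s^2\le(1-\beta+o(1))R^2,\qquad \mathbb E|c|^2=O(K^{-2s}).$$

Both $\|Sc\|_s$ and $K^s|c|$ are Lipschitz functions of a standard Gaussian vector, with constant $O(K^s\varepsilon)=O(K^{-d/2})$. By Gaussian concentration, for suitable $C_1,c_1>0$ the event

$$\mathcal E=\{\|Sc\|_s\le R,\ |c|\le C_1K^{-s}\}$$

fails with probability $O(e^{-c_1K^d})$.

Projecting an estimator onto $\{\|f\|\le R\}$ does not increase its loss on $W$. For such an estimator, the Cauchy-Schwarz inequality shows that the loss on $\mathcal E^c$ has expectation $O(e^{-c_1K^d/2})$. The minimax risk is therefore at least the Bayes risk of this prior, minus $o(K^{-2s})$.

*The Bayes risk.* Put $\Delta=\varepsilon^2\Gamma^{-1}$, so that $\Delta\ge\beta^sI$. The posterior covariance of $c$ is $\varepsilon^2(\Delta+\Sigma_M)^{-1}$. The Bayes risk for estimating $Sc$ is thus

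$$\varepsilon^2\operatorname{tr}\big(\Sigma(\Delta+\Sigma_M)^{-1}\big).$$

We compare it with the orthonormal case through the identity

$$\Sigma(\Delta+\Sigma_M)^{-1}-(\Delta+I)^{-1}=(\Sigma-I)(\Delta+\Sigma_M)^{-1}+(\Delta+\Sigma_M)^{-1}(I-\Sigma_M)(\Delta+I)^{-1}.$$

By (B.6) and (B.7), the trace of the right side has absolute value at most $2\beta^{-s}(\sqrt\delta+o(1))n$. Moreover,

$$\operatorname{tr}(\Delta+I)^{-1}\ge(1-\beta)\,r\sum_{k\in\mathcal K}\big(1-|k/K|^s\big).$$

With $b_d$ the volume of the unit ball, we conclude that

$$\liminf_{M\to\infty}\frac{\mathcal R_M(W\cap\mathcal F)}{r\varepsilon^2K^d}\ge(1-\beta)\int_{\beta\le|\xi|\le1-\beta}(1-|\xi|^s)\,d\xi-2b_d\beta^{-s}\sqrt\delta.$$

Letting $\delta\to0$ and then $\beta\to0$ proves (14). The same proof with $r=N$, $P=I$, and $\Pi=I$ proves (15).

### 4) Small Lagrangians

Suppose that the data are tangent. On $\mathcal E$,

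$$\epsilon_K:=\sum_{k,j}|c_{kj}|\le\sqrt n\,|c|=O(K^{d/2-s})\to0.$$

The force $Sc$ equals $P(\ell,\lambda)$, where $(\ell,\lambda)=\sum c_{kj}f_{kj}$ is supported in a fixed compact subset of $U$. The column of $\ell$, when present, has order two, and those of $\lambda$ have order one. By Lemma B, the derivatives of order $j$ of $\ell$ are $O(K^{j-2}\epsilon_K)$. Those of $\lambda$, and hence of $g$, are $O(K^{j-1}\epsilon_K)$.

Use (A.1) with $h=0$ and $t_0=1/K$. The resulting Lagrangian has force $Sc$ and $C^2$ norm $O(\epsilon_K)$. For large $M$, the prior therefore lies in the restricted class on $\mathcal E$, and the lower bound is unchanged. The upper bound passes to any subclass. □

## References

[1] C.-A. Cheng and H.-P. Huang, "Learn the Lagrangian: A vector-valued RKHS approach to identifying Lagrangian systems," *IEEE Trans. Cybern.*, vol. 46, 2016.

[2] G. Evangelisti and S. Hirche, "Physically consistent learning of conservative Lagrangian systems with Gaussian processes," in *IEEE Conf. Decision and Control*, 2022.

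[3] G. Giacomuzzo, R. Carli, D. Romeres, and A. Dalla Libera, "A black-box physics-informed estimator based on Gaussian process regression for robot inverse dynamics identification," *IEEE Trans. Robot.*, vol. 40, 2024.

[4] J. Swevers, C. Ganseman, D. B. Tükel, J. De Schutter, and H. Van Brussel, "Optimal robot excitation and identification," *IEEE Trans. Robot. Autom.*, vol. 13, 1997.

[5] C. Offen, "Machine learning of continuous and discrete variational ODEs with convergence guarantee and uncertainty quantification," arXiv:2404.19626, 2024.

[6] J. Hu, J.-P. Ortega, and D. Yin, "A structure-preserving kernel method for learning Hamiltonian systems," arXiv:2403.10070, 2024.

[7] N. Doumèche, "Minimax rates for imperfect physics-informed regression," arXiv:2610.29532, 2026.

[8] D. Gogolashvili, "When does physical information help learning? Minimax rates for regression under an approximate physical law," arXiv:2612.37278, 2026.

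[9] B. Tahmasebi and S. Jegelka, "The exact sample complexity gain from invariances for kernel regression," arXiv:2303.14269, 2023.

[10] M. Barbero-Liñán, M. Farré Puiggalí, and D. Martín de Diego, "Isotropic submanifolds and the inverse problem for mechanical constrained systems," arXiv:1404.1961, 2014.

[11] W. M. Seiler, *Involution: The Formal Theory of Differential Equations and Its Applications in Computer Algebra*. Berlin: Springer, 2010.

[12] M. Gromov, *Partial Differential Relations*. Berlin: Springer, 1986.

[13] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Probl. Inf. Transm.*, vol. 16, 1980.

[14] M. Nussbaum, "Spline smoothing in regression models and asymptotic efficiency in $L_2$," *Ann. Statist.*, vol. 13, 1985.

[15] J. M. Manley and H. E. Rowe, "Some general properties of nonlinear elements, Part I: General energy relations," *Proc. IRE*, vol. 44, 1956.

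[16] R. Seabourne and A. Cicirello, "Dissipative Lagrangian neural networks for the interpretable modelling of passive mechanical systems," arXiv:2610.15996, 2026.

[17] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
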